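# Counting Effects Above Every Threshold at the Hellinger Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Given one Z-score for each of $n$ hypotheses, we want a lower confidence bound on the fraction of effect sizes above $\gamma$, valid for all $\gamma$ at once. Brennan, Korlakai Vinayak and Jamieson (2020) gave such a bound, with a sample complexity governed by a Kolmogorov–Smirnov distance. We replace that distance by the Hellinger distance $H$, which can be polynomially larger. At fixed confidence, a single estimator needs $O(H^{-2}\log(4/H))$ samples at every effect size distribution, threshold and accuracy. No support, tail or smoothness assumption is made. Every valid estimator needs order $H^{-2}$ samples on each instance, and we prove that the remaining logarithm is also necessary. A linear programming estimator attains the same bound up to further logarithmic factors.

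## 1. Introduction

A pilot study is useful if it can certify that a larger experiment will find something. Suppose a scientist measures thousands of genes once each. Few genes may be individually significant, but the measurements together can show that a certain fraction have effects above a given size.

Brennan et al. (2020) compute such a certificate by minimizing this fraction over a Kolmogorov–Smirnov (KS) ball around the empirical distribution. They prove its optimality for two Gaussian components with nearby means. Elsewhere their guarantee can be far from the statistical limit. If a fraction $\zeta_*$ of the genes have large effects, it asks for order $\zeta_*^{-2}$ genes, although about $\zeta_*^{-1}$ suffice.

We ask how many samples are needed at an arbitrary effect size distribution, and whether one estimator can meet this requirement everywhere. For Gaussian test statistics, we show that one estimator comes within a logarithmic factor of the best procedure for each instance, and that this factor is sharp.

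### 1.1 Problem Statement

Effect sizes $\mu_1,\dots,\mu_n$ are drawn iid from an unknown distribution $\nu_*$ on $\mathbb R$, and we observe independent $X_i\sim f_{\mu_i}$. Unless stated otherwise, $f_\mu=\mathcal N(\mu,1)$. Any other known variance is handled by rescaling. The target is
$$\zeta_*(\gamma)=\nu_*((\gamma,\infty)).$$
An estimator $\widehat\zeta$ is *conservative at level $\alpha$* if, for every $\nu_*$,
$$\mathbb P\big(\exists\gamma:\widehat\zeta(\gamma)>\zeta_*(\gamma)\big)\le\alpha .$$

Let $P_\nu$ and $p_\nu$ be the law and density of an observation under mixing distribution $\nu$, and write $Pg=\int g\,dP$. Define
$$h(\nu,\nu')^2=\int(\sqrt{p_\nu}-\sqrt{p_{\nu'}})^2,\qquad S(\zeta,\gamma)=\{\nu:\nu((\gamma,\infty))\le\zeta\},$$
and $h(\nu,S)=\inf_{\nu'\in S}h(\nu,\nu')$. For $\varepsilon\in(0,\zeta_*(\gamma)]$, our measure of difficulty is
$$H(\gamma,\varepsilon)=h\big(\nu_*,\,S(\zeta_*(\gamma)-\varepsilon,\gamma)\big).$$

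Let $D_{KS}(\gamma,\varepsilon)$ be the same quantity with $h$ replaced by the sup distance between the CDFs of the observations. Then $D_{KS}\le H$. Theorem 2.1 of Brennan et al. states that their estimator is conservative and that, with probability at least $1-\delta$, its error at $\gamma$ is at most $\varepsilon$ whenever
$$n\ge \frac{\log(4/\alpha\delta)}{D_{KS}(\gamma,\varepsilon)^2}.\tag{1}$$

Throughout, $c$, $C$ and the constants in $\lesssim$ and $O(\cdot)$ are absolute.

### 1.2 Contributions

- We give a conservative estimator whose sample complexity is governed by $H$, for all $\nu_*$, $\gamma$ and $\varepsilon$ (Theorem 2.1).
- We show that its logarithmic overhead relative to the two-point lower bound cannot be reduced by any conservative estimator (Theorem 2.3).
- We give a linear programming estimator that is valid for any family $f_\mu$. For Gaussian statistics it is optimal at every instance up to polylogarithmic factors (Proposition 3.1).

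### 1.3 Related Work

**Simple Null Hypotheses.** Meinshausen and Rice (2006) and Cai, Jin and Low (2007) bound the fraction of non-nulls when the null law is known. Donoho and Jin (2004) detect sparse mixtures adaptively, and Cai and Wu (2014) derive detection boundaries from the Hellinger distance. In our problem the effects on both sides of the threshold are arbitrary.

**Composite Null Hypotheses.** The closest work is Brennan et al. (2020), whose formulation and test inversion we adopt. They suggest likelihood ratios and variance-sensitive bands as possible improvements. Ignatiadis and Wager (2022) develop confidence intervals for general empirical Bayes estimands, including affine intervals calibrated by a pilot estimate. Neither paper gives a finite-sample optimality guarantee at every mixing distribution.

**Plug-in Estimation.** For mixing distributions on a fixed interval, the density can be estimated with squared Hellinger error of order $\log n/(n\log\log n)$ (Chen and Wu, 2026). Nguyen et al. (2026) convert density bounds into rates for the masses of separated regions, also under compact support. This route is closed to us. The distribution $\nu_*$ may have far more than $n$ distant atoms, so no density estimator is uniformly consistent in Hellinger distance.

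**Two-Point Testing Rates.** Hellinger moduli determine the worst-case risk for linear functionals over convex models (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Attaining the modulus at each instance requires additional structure. Cai, Low and Xia (2013) do so for shape-constrained regression, and Compton and Valiant (2025) study the question for location estimation. Section 3 uses the interval distance with which Compton and Li (2026) estimate densities.

## 2. Estimating Effect Sizes

Split the data into four blocks of size $m=\lfloor n/4\rfloor$. Let $\Gamma$ be the set of multiples of $1/n$ within distance 2 of some observation in the first block, so $|\Gamma|\le2n^2$. Let $\mathcal Z=\{1/n,2/n,\dots,1\}$.

From the other three blocks we compute, for each $(\gamma,\zeta)$, a statistic $E_{\gamma,\zeta}\ge0$ that measures the evidence against $S(\zeta,\gamma)$. One block gives a rough fit near $\gamma$, the next selects a test function, and the last evaluates it. Appendix A.3 gives the definition. The estimator is
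$$\widehat\zeta_n(\gamma)=\max\big\{\zeta\in\mathcal Z:\ E_{\gamma',\zeta}\ge 2n^3/\alpha\ \text{ for some }\gamma'\in\Gamma,\ \gamma'\ge\gamma\big\}.\tag{2}$$
We set it to zero if the set is empty or if $n$ is below an absolute constant $n_0$.

### 2.1 Main Results

**Theorem 2.1.** *Let $\alpha\in(0,1)$. The estimator (2) is conservative at level $\alpha$. Moreover, for every distribution $\nu_*$ on $\mathbb R$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $\gamma\in\mathbb R$ and $\varepsilon\in(0,\zeta_*(\gamma)]$, we have $\zeta_*(\gamma)-\widehat\zeta_n(\gamma)<\varepsilon$ whenever*
$$n\ \ge\ \frac{C}{H(\gamma,\varepsilon)^2}\,\log\frac{4}{\alpha\,\delta\,H(\gamma,\varepsilon)}.\tag{3}$$

The error bound is strict, so the case $\varepsilon=\zeta_*(\gamma)$ is a guarantee for detection.

**Remark 2.1 (Combining the guarantees).** The maximum of (2) and the KS estimator, each run at level $\alpha/2$, is conservative at level $\alpha$. It has both guarantees (1) and (3), with $\alpha$ and $\delta$ halved.

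**Remark 2.2 (The family matters).** Bound (1) holds for every family $f_\mu$, but no bound in terms of $H$ alone can. Let $f_\mu$ be uniform on $[0,1]$ for $\mu\le0$. Let the positive $\mu$ index the uniform laws on all unions of $k$ out of $2k$ equal subintervals, for $k\ge1$. Each point mass at a positive $\mu$ has $H(0,1)^2=2-\sqrt2$. Yet for fixed $n$ and $k\to\infty$, a sample from a randomly chosen union converges in total variation to a uniform sample.

### 2.2 Rare Effects

The gap between (1) and (3) can be nearly quadratic.

**Corollary 2.2.** *Let $\nu_*$ put mass $\zeta_*>0$ on $[\gamma_*,\infty)$, where $\gamma_*=2+\sqrt{2\log(8/\zeta_*)}$, and the rest anywhere on $(-\infty,0]$. Then $\widehat\zeta_n(0)\in(\zeta_*/2,\zeta_*]$ with probability at least $1-\alpha-\delta$ once*
$$n\ge C\zeta_*^{-1}\log(4/\alpha\delta\zeta_*).$$
*For the same accuracy, condition (1) requires $n\ge4\zeta_*^{-2}\log(4/\alpha\delta)$.*

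*Proof.* The event $\{X>\gamma_*-2\}$ has probability at least $7\zeta_*/8$ under $\nu_*$, and at most $5\zeta_*/8$ under any member of $S(\zeta_*/2,0)$. Hence $H(0,\zeta_*/2)^2\ge\zeta_*/50$. Moving mass $\zeta_*/2$ to zero shows that $D_{KS}(0,\zeta_*/2)\le\zeta_*/2$. ∎

### 2.3 Lower Bounds

**Theorem 2.3.** *Let $\widehat\zeta$ be any estimator that is conservative at level $\alpha$.*

*(a) Fix $\nu_*,\gamma,\varepsilon$ with $H=H(\gamma,\varepsilon)\le1$. If $\mathbb P(\zeta_*(\gamma)-\widehat\zeta(\gamma)<\varepsilon)\ge1-\delta$, then*
$$nH^2\ge\tfrac12\log\frac1{2(\alpha+\delta)}.$$

*(b) For all large $n$ there are $\nu_*,\gamma,\varepsilon$ with $nH(\gamma,\varepsilon)^2\ge c\log n$ and*
$$\mathbb P\big(\zeta_*(\gamma)-\widehat\zeta(\gamma)\le\varepsilon\big)\le\alpha+o(1),$$
*where the $o(1)$ term depends only on $n$.*

Part (a) is the classical two-point bound. When $\alpha=\delta\le H/8$, it matches (3) up to a constant at every such instance. The instances in (b) satisfy $n\gtrsim H^{-2}\log(4/H)$. So for fixed $\alpha+\delta<1$, the factor $\log(1/H)$ in (3) cannot be replaced by anything of smaller order. The proof is in Appendix B.

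### 2.4 Proof of Theorem 2.1

We use two elementary bounds throughout. If $h=h(\nu,\nu')$ and $g$ is bounded, then
$$|P_\nu g-P_{\nu'}g|\le2h\sqrt{P_\nu g^2}+h^2\|g\|_\infty,\qquad P_{\nu'}g^2\le2P_\nu g^2+2h^2\|g\|_\infty^2.\tag{4}$$
Both follow by writing $\sqrt{p_{\nu'}}=\sqrt{p_\nu}+(\sqrt{p_{\nu'}}-\sqrt{p_\nu})$. The main work is the following testing result, proved in Appendix A.

**Proposition 2.4.** *Let $n\ge n_0$. If $\nu_*\in S(\zeta,\gamma)$, then $\mathbb E[E_{\gamma,\zeta}]\le1$. If $h=h(\nu_*,S(\zeta,\gamma))$ satisfies $nh^2\ge C_1\log n$, then*
$$\mathbb P\big(E_{\gamma,\zeta}\ge e^{c_1nh^2}\big)\ge1-e^{-c_1nh^2}.$$

**Conservativeness.** Condition on the first block. By Markov's inequality and a union bound, with probability at least $1-\alpha$ every $(\gamma',\zeta)\in\Gamma\times\mathcal Z$ with $E_{\gamma',\zeta}\ge2n^3/\alpha$ has $\zeta<\zeta_*(\gamma')$. Since $\zeta_*$ is nonincreasing, $\widehat\zeta_n\le\zeta_*$ everywhere on this event.

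**Power.** Put $\lambda=\log(n/\alpha\delta)$. We have $\lambda\le\log(nH^2)+2\log(4/\alpha\delta H)$, so (3) implies $nH^2\ge C'\lambda$ with $C'=C/(2+\log C)$. We take $C$ large. As $H^2\le2$, we may assume $n\ge\max(n_0,16\lambda)$. Consider two events.

1. Every interval containing no observation from the first block has $P_{\nu_*}$-mass at most $64\lambda/n$.
2. Every $(\gamma',\zeta')\in\Gamma\times\mathcal Z$ with $n\,h(\nu_*,S(\zeta',\gamma'))^2\ge C_2\lambda$ has $E_{\gamma',\zeta'}\ge2n^3/\alpha$. Here $C_2=\max(C_1,5/c_1)$.

For the first, cut the line into $k=\lfloor n/16\lambda\rfloor$ intervals of equal mass. All are occupied except with probability $ke^{-m/k}\le\delta/2$, and then an empty interval meets at most two of them. The second fails with probability at most $2n^3e^{-5\lambda}\le\delta/2$, by Proposition 2.4. Suppose both hold.

Fix $(\gamma,\varepsilon)$ satisfying (3), and put $\zeta=\zeta_*(\gamma)-\varepsilon$. Let $\zeta'$ be the least element of $\mathcal Z$ strictly above $\zeta$. Let $\gamma'$ be the least element of $\Gamma\cap[\gamma,\infty)$, or $\infty$ if there is none. We claim that every $\nu$ with $\nu((\gamma',\infty))\le\zeta'$ satisfies
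$$H(\gamma,\varepsilon)\lesssim h(\nu,\nu_*)+\sqrt{\lambda/n}.\tag{5}$$

If $\gamma'\le\gamma+1/n$, shift $\nu$ left by $1/n$. This moves it by at most $1/n$ in the distance $h$.

Otherwise, $I=[\gamma-1,\gamma'+1]$ contains no observation from the first block, and (4) gives
$$\nu((\gamma,\gamma'])\le2P_\nu(I)\le4P_{\nu_*}(I)+4h(\nu,\nu_*)^2.$$
Move this mass to $\gamma$. Moving mass $t$ costs at most $\sqrt{2t}$ in $h$.

In either case, moving at most $1/n$ further mass to $\gamma$ gives a member of $S(\zeta,\gamma)$. This proves (5).

Taking $\nu=\nu_*$ in (5) rules out $\gamma'=\infty$. Then (5) gives $n\,h(\nu_*,S(\zeta',\gamma'))^2\ge C_2\lambda$. By the second event, $\widehat\zeta_n(\gamma)\ge\zeta'>\zeta$. ∎

## 3. Applications to Pilot Experiments

The statistics $E_{\gamma,\zeta}$ are defined through covering arguments, and we do not claim they are practical to compute. For pilot data we propose a simpler estimator, following the suggestion of Brennan et al. to use a variance-sensitive band. Let $\widehat P_n$ be the empirical law, and define
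$$d_{\mathcal I}(P,Q)=\sup_{\text{intervals }I}\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|,\qquad t_\alpha=8\sqrt{\frac{2\log(2n+1)+\log(8/\alpha)}n}.$$
For any sampling law $P$ on $\mathbb R$, we have $\mathbb P(d_{\mathcal I}(\widehat P_n,P)>t_\alpha)\le\alpha$. This is Corollary 4 of Compton and Li (2026), a consequence of Theorem 5.1 of Boucheron et al. (2005). Set
$$\widehat\zeta^{LP}_n(\gamma)=\inf\big\{\nu((\gamma,\infty)):d_{\mathcal I}(P_\nu,\widehat P_n)\le t_\alpha\big\},$$
with value 1 if no $\nu$ is feasible.

Among intervals containing the same observations, only the minimal and maximal ones matter. So there are $O(n^2)$ constraints, all linear in $\nu$, and discretizing $\nu$ gives a finite linear program.

**Proposition 3.1.** *For any family $f_\mu$ on $\mathbb R$, the estimator $\widehat\zeta^{LP}_n$ is conservative at level $\alpha$. For Gaussian statistics and $n\ge2$, with probability at least $1-\delta$ we have $\zeta_*(\gamma)-\widehat\zeta_n^{LP}(\gamma)\le\varepsilon$ for all $(\gamma,\varepsilon)$ such that*
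$$n\ge \frac{C(\log n)^6\log(n/\alpha\delta)}{H(\gamma,\varepsilon)^2}.$$

The proof is in Appendix C.

## 4. Discussion and Future Work

For Gaussian statistics, a simultaneous conservative estimator can reach the two-point limit at every instance up to one logarithm, and no smaller overhead is possible. Our constants are large and have not been optimized.

Three questions remain open. The first is whether an efficient estimator attains (3). The second is the overhead at one threshold fixed in advance, since the proof of Theorem 2.3(b) uses validity at many thresholds. The third is the extension to Poisson and binomial statistics, where the main missing ingredient is an analogue of Lemma A.2.

## Appendix A. Proof of the testing result

Each alternative has its own near-optimal test function. We first confine these functions to a window around the threshold, losing only a constant factor in variance. Mixtures on this window still have more than $\log n$ degrees of freedom. We then show that, after a rough pilot fit, only $O(\log n)$ of them affect the tests.

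By translation take $\gamma=0$, and write $S=S(\zeta,0)$. Assume $n\ge n_0$. Let $\varphi$ be the standard normal density and $u_g=g*\varphi$, so that $P_\nu g=\nu(u_g)$. Put
$$b=\sqrt{2\log n},\qquad\tau=e^{-b^2}=n^{-2},$$
$$K_j=64^{-j}b^2,\qquad M_j=e^{3K_j},\qquad a_j=20\cdot4^jb,\qquad L_j=8a_j .$$
Here $1\le j\le J$, where $J$ is the first index with $K_J\le1$. Thus $M_j\le n^{1/10}$, $M_J\le e^3$, and $L:=L_J\lesssim b^{5/3}$. We fix a scale $\rho\in[n^{-1/2},1]$. Any fixed power of $b$ times $\tau$ is negligible compared with $\rho^2$.

We need two facts about $\varphi$. First,
$$\varphi(z)\le e^{3b|t|}\varphi(z-t)\qquad(|z|\le2b,\ |t|\le b).\tag{6}$$
Splitting on whether the noise exceeds $2b$ in absolute value gives, for $0\le F\le1$ and every $\nu$,
$$P_\nu F(\cdot-t)\le e^{3b|t|}(P_\nu F+\tau).\tag{7}$$
This also holds for $|t|>b$, where its right side exceeds 1.

Second, for $|x|\le\ell$, $\mu\in\mathbb R$ and integers $d\ge21\ell^2$,
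$$\Big|\varphi(x-\mu)-\sum_{k<d}\varphi(x)x^k\cdot\frac{\mu^ke^{-\mu^2/2}}{k!}\Big|\le\varphi(0)\sum_{k\ge d}\frac{\ell^k}{\sqrt{k!}}\le e^{-d}.\tag{8}$$
Here we used $\mu^{2k}\le k!\,e^{\mu^2}$ and $k!\ge(k/e)^k$.

Let $\mathcal A$ be a class of functions and $N$ a set of mixing distributions. We say $(\mathcal A,N)$ has *$\eta$-rank at most $D$* if there are maps $\Phi,\Psi$ into $\mathbb R^D$ with
$$|P_\sigma g-\langle\Phi(g),\Psi(\sigma)\rangle|\le\eta\qquad(g\in\mathcal A,\ \sigma\in N-N).$$
For sums of functions, both the ranks and the errors add.

### A.1 Useful Lemmas

The first lemma uses a truncated form of the classical test between convex sets (Le Cam, 1973; Birgé, 2013).

**Lemma A.1.** *Let $h=h(\nu,S)$. There exist $\nu_1\in S$ with $h(\nu,\nu_1)=h$, a function $|g|\le1$, and numbers $A_\pm\in[-1,1]$ with the following property. Set*
$$A=A_-1_{(-\infty,0]}+A_+1_{(0,\infty)},\qquad g_A=A_-1_{(-\infty,-2b)}+A_+1_{(2b,\infty)},\qquad\Delta=A-u_g.$$
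*Then $0\le\Delta\le2$, and*
$$P_\nu g\ge \frac{h^2}2,\qquad\sup_{\nu'\in S}\nu'(A)\le-\frac{h^2}2,\qquad\nu_1(\Delta)\le \frac{h^2}4,\qquad P_\nu(g^2+g_A^2)\lesssim h^2+\tau.$$

*Proof.* Write $p=p_\nu$. The subprobability measures with mass at most $\zeta$ on $(0,\infty)$ form a vaguely compact set. The affinity $\int\sqrt{p\,p_{\nu'}}$ is continuous on this set, because $\sqrt{p_{\nu'}}$ converges pointwise and is bounded in $L^2$, hence converges weakly. Take a maximizer and put any missing mass at zero. This gives $\nu_1$.

Let $r=\sqrt{p/p_{\nu_1}}$. Differentiate the affinity along the segment from $\nu_1$ to any $\nu'\in S$, which is justified by concavity and monotone convergence. We obtain
$$P_{\nu'}r\le P_{\nu_1}r=1-h^2/2.$$
Set $g=\min(r-1,1)$. Then $P_{\nu'}g\le-h^2/2$ on $S$, and $P_{\nu_1}g^2\le h^2$. Since $g\ge1-1/r$, we have $P_\nu g\ge h^2/2$. Since $(r-2)_+\le(r-1)^2/4$, we have $P_{\nu_1}g\ge-3h^2/4$.

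Take $A_-=\sup_{\mu\le0}u_g(\mu)$ and $A_+=\sup_{\mu\in\mathbb R}u_g(\mu)$. Then $\Delta\ge0$. Considering two-point distributions shows that
$$\sup_{\nu'\in S}\nu'(A)=(1-\zeta)A_-+\zeta A_+=\sup_{\nu'\in S}\nu'(u_g)\le-h^2/2.$$
It follows that $\nu_1(\Delta)\le h^2/4$, and that $\nu_1(A^2)\le2\nu_1(u_g^2)+4\nu_1(\Delta)\le3h^2$.

Finally, $g_A(X)^2\le A(\mu)^2$ whenever $|X-\mu|\le2b$, so $P_{\nu_1}g_A^2\le3h^2+\tau$. Inequality (4) transfers both second moment bounds to $P_\nu$. ∎

The next lemma multiplies $u_g$ by a cutoff without leaving the class of estimable functions. Narrower cutoffs cost more variance. The proof uses a Carleman-type formula for analytic continuation.

**Lemma A.2.** *For each $j$ there is $w_j:\mathbb R\to[0,1]$ with $w_j\ge1-\tau$ on $[-a_j,a_j]$ and $w_j\le\tau$ outside $[-4a_j,4a_j]$, such that the following holds. For each $|g|\le2$ there is a function $T_jg$, supported in $[-L_j,L_j]$, with*
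$$\|T_jg\|_\infty\lesssim M_j,\qquad\|u_{T_jg}-w_ju_g\|_\infty\lesssim M_j\tau,$$
$$P_\nu(T_jg)^2\lesssim M_j^2\big(P_\nu[g^21_{[-L,L]}]+\tau\big)\quad\text{for every }\nu.$$

*Proof.* Drop the index from $K,a,M,w$, and put $B=10jb$.

**The cutoff.** Let $\kappa$ be the probability density proportional to $\exp(-K\cosh(\mu/B))$. Since $K\ge1/64$,
$$\int e^{-K\cosh(t)/2}dt\Big/\int e^{-K\cosh t}dt\lesssim e^{2K}.$$
Shift the Fourier integral by $\pm iB$ and use $\cos1>1/2$. This gives $|\widehat\kappa(\xi)|\lesssim e^{2K-B|\xi|}$. Also $a/B\ge8j$, so the mass of $\kappa$ outside $[-a,a]$ is at most $Ce^{2K-K\cosh(8j)/2}\le\tau$.

Let $w$ be the convolution of $\kappa$ with the trapezoid $1_{[-5a/2,5a/2]}*a^{-1}1_{[-a/2,a/2]}$. It has the stated bounds. By Cauchy–Schwarz and Plancherel, the Fourier transform of the trapezoid has $L^1$ norm $O(1)$. Hence
$$w(\mu)=\int W(\xi)e^{i\xi\mu}d\xi,\qquad\int|W(\xi)|e^{B|\xi|}d\xi\lesssim e^{2K}.\tag{9}$$

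**Replacing imaginary shifts by real ones.** On the strip $0\le\operatorname{Im}z\le2b$, define
$$F(z)=\exp\{b\omega(\log(\omega/b)-5)\},\qquad\omega=-iz,$$
with the principal logarithm and $F(0)=1$. This function is bounded and continuous on the strip, and analytic inside. On the real line, $|F(t)|=e^{-\pi b|t|/2}$. On the upper boundary, with $v=t/2b$,
$$\log|F(t+2ib)|=2b^2\big[\log2-5+\tfrac12\log(1+v^2)-v\arctan v\big]\le-8b^2.$$
For $0<\xi\le b$,
$$-\log F(i\xi)=b\xi\big(5+\log(b/\xi)\big)\le\min(5b^2,\ K+B\xi).$$
The last bound uses $b\xi\log(K/b\xi)\le K$ and $5+\log(b^2/K)\le10j$.

Apply the residue theorem on the strip to $z\mapsto\varphi(y+z)F(z)\,\xi/(\pi(z^2+\xi^2))$. We get
$$\varphi(y+i\xi)=\int\varphi(y+t)k_\xi(t)\,dt+\mathrm{err}_\xi(y),\qquad k_\xi(t)=\frac{F(t)}{F(i\xi)}\,\frac{\xi}{\pi(t^2+\xi^2)},\tag{10}$$
where the error comes from the upper boundary. There $|z^2+\xi^2|\ge t^2+b^2$ and $\int|\varphi(y+z)|dy=e^{2b^2}$. Therefore
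$$\|\mathrm{err}_\xi\|_1\le e^{(2-8+5)b^2}=\tau,\qquad\int|k_\xi(t)|e^{3b|t|/2}dt\le e^{K+B|\xi|}.\tag{11}$$
For negative $\xi$, take complex conjugates.

**The operator.** Let $g^\circ=g1_{[-5a,5a]}$, so that $\|w(u_g-u_{g^\circ})\|_\infty\lesssim\tau$. Define
$$G(y)=\operatorname{Re}\int_{|\xi|\le b}\int W(\xi)\,e^{i\xi(y-t)-\xi^2/2}\,k_\xi(t)\,g^\circ(y-t)\,dt\,d\xi .$$
We have the identity
$$e^{i\xi\mu}\varphi(x-\mu)=e^{i\xi x-\xi^2/2}\varphi(x-\mu+i\xi).$$
Integrate it against $W(\xi)g^\circ(x)$. Use (10) and (11) for $|\xi|\le b$, and use (9) to discard $|\xi|>b$. This gives $\|u_G-wu_{g^\circ}\|_\infty\lesssim e^{2K}\tau$.

Next, $|G|\le\bar k*|g^\circ|$, where $\bar k=\int_{|\xi|\le b}|W(\xi)||k_\xi|\,d\xi$. By (9) and (11),
$$\int\bar k(t)e^{3b|t|/2}dt\lesssim M.$$
This gives the sup bound on $G$. Together with Minkowski's inequality and (7), it gives the second moment bound. It also shows that $|G|\lesssim M\tau$ outside $[-8a,8a]$. So $T_jg=G1_{[-8a,8a]}$ has all the stated properties. ∎

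By (8), a window of length $\ell$ has rank $O(\ell^2)$. The next lemma lowers this when there are integral bounds in both $x$ and $\mu$. It combines maximal-volume interpolation (Goreinov and Tyrtyshnikov, 2001) with the rule of signs for Laplace transforms (Karlin, 1968).

**Lemma A.3.** *Let $2b\le\ell\le L$ and $1\le M\le n$. Let the functions in $\mathcal A$ be supported in $[-\ell,\ell]$ and bounded by $M$. Suppose that for all $g\in\mathcal A$ and $\nu,\nu'\in N$,*
$$\nu(|u_g|)\le M\rho^2,\qquad\int|g|\,|p_\nu-p_{\nu'}|\le M\rho^2.$$
*Then $(\mathcal A,N)$ has $(\rho^2/b^2)$-rank $O\big(\ell\sqrt{\log(Mb)}\big)$.*

*Proof.* Let $d=\lceil21\ell^2\rceil$. For $\sigma\in N-N$, let $\sigma^\circ$ be its restriction to $[-2\ell,2\ell]$, and put $f_\sigma=\sigma^\circ*\varphi$. On $[-\ell,\ell]$ we have $|p_\sigma-f_\sigma|\le\tau^2$. So replacing $P_\sigma g$ by $\int gf_\sigma$ costs at most $\tau$.

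**Envelopes.** Define the continuous functions
$$\omega_1(x)=\tau+\sup_\sigma|f_\sigma(x)|\quad(|x|\le\ell),\qquad\omega_2(\mu)=\tau+\sup_g|u_g(\mu)|\quad(|\mu|\le2\ell).$$
A bounded subset of $\mathbb R^d$ has at most $d$ members that represent every other member with coefficients in $[-2,2]$. To see this, choose from it a basis of its span with at least half the supremal volume, and apply Cramer's rule. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Apply this to the coefficient vectors given by (8). We find at most $d$ members $\sigma_i$, and at most $d$ members $g_i$, with
$$\omega_1\le2\tau+2\sum_i|f_{\sigma_i}|,\qquad\omega_2\le2\tau+2\sum_i|u_{g_i}|.$$
The hypotheses now give, for all $g$ and $\sigma$,
$$\int|g|\,\omega_1\lesssim dM\rho^2,\qquad\int\omega_2\,d|\sigma^\circ|\lesssim dM\rho^2.\tag{12}$$
With $Q(x,\mu)=\varphi(x-\mu)/(\omega_1(x)\omega_2(\mu))$, the form to approximate is
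$$\int gf_\sigma=\iint g(x)\omega_1(x)\,Q(x,\mu)\,\omega_2(\mu)\,\sigma^\circ(d\mu)\,dx.\tag{13}$$

**Interpolation.** Put $R=8d^2b^2/\rho^2$. For sets $X\subset[-\ell,\ell]$ and $Y\subset[-2\ell,2\ell]$ of equal size $k\ge0$, let
$$V(X,Y)=|\det Q(X,Y)|/R^k.$$
The empty determinant is 1.

If $k>d$, then by (8) the matrix $Q(X,Y)$ is entrywise within $\tau^{-2}e^{1-k}$ of a singular matrix. If it is invertible, its inverse therefore has an entry of size at least $\tau^2e^{k-1}/k^2>2$. By the cofactor formula, deleting a suitable row and column increases $V$. So the supremum of $V$ can be taken over $k\le d$, and it is finite.

Choose $X,Y$ of size $k\le d$ attaining at least half of this supremum. Comparison with sets of size $k-1$ shows that all entries of $Q(X,Y)^{-1}$ are at most $2/R$ in absolute value. Comparison with sets of size $k+1$ shows that the Schur complement
$$Q'(x,\mu)=Q(x,\mu)-Q(x,Y)\,Q(X,Y)^{-1}Q(X,\mu)$$
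satisfies $|Q'|\le2R$. Since $|u_g|\le\omega_2$ and $|f_\sigma|\le\omega_1$, replacing $Q$ by $Q'$ in (13) costs at most $2d^2/R=\rho^2/4b^2$.

**The remainder has one sign.** For fixed $\mu$, the function $x\mapsto Q'(x,\mu)\omega_1(x)/\varphi(x)$ vanishes on $X$. It is also the Laplace transform of a signed measure on $Y\cup\{\mu\}$, which has at most $k$ sign changes.

Suppose a signed measure $\pi$ on $[-2\ell,2\ell]$ has at most $s\ge1$ sign changes, and its Laplace transform vanishes at $x_0$. Let $\Pi(y)=\int_{t\le y}e^{x_0t}\pi(dt)$. This function vanishes outside $[-2\ell,2\ell]$ and has at most $s+1$ monotone pieces, so it has at most $s-1$ sign changes. Integration by parts gives
$$\int e^{xy}\pi(dy)=-(x-x_0)\int e^{xy}\,e^{-x_0y}\Pi(y)\,dy.$$
So dividing by $x-x_0$ removes a sign change. Doing this at each point of $X$ yields
$$Q'(x,\mu)=\frac{\varphi(x)q(x)}{\omega_1(x)}\,r_\mu(x),\qquad q(x)=\prod_{x_i\in X}(x-x_i),$$
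where $r_\mu$ is the Laplace transform of a measure of one sign on $[-2\ell,2\ell]$.

Let $\Lambda(x)=\sup_\mu|r_\mu(x)|$. Then $\varphi|q|\Lambda/\omega_1\le2R$ on $[-\ell,\ell]$, so $\Lambda$ is finite at some point. If $\Lambda\equiv0$ we are done. Otherwise $\log\Lambda$ is finite and convex on $\mathbb R$, with slopes in $[-2\ell,2\ell]$. Moreover $|r_\mu(z)|\le\Lambda(\operatorname{Re}z)$ for complex $z$.

**Local approximation.** Put $\eta=c/(d^4b^4M^2)$ and $y=\sqrt{\log(1/\eta)}$, so that $y\lesssim\sqrt{\log(Mb)}\lesssim\ell$. Cover $[-\ell,\ell]$ by $O(\ell/y)$ intervals of radius $y$ with centers $z_i$ spaced $2y$ apart. Let $s_i$ be the right derivative of $\log\Lambda$ at $z_i$, and put $v_i=s_{i+1}-s_{i-1}$. Then $\sum_iv_i\le8\ell$.

On the disc $|z-z_i|\le2y$,
$$|r_\mu(z)e^{-s_i(z-z_i)}|\le\Lambda(z_i)e^{2yv_i}.$$
By Cauchy's estimates, $O(y^2+yv_i)$ Taylor terms approximate this function within $\eta\Lambda(z_i)$ on the $i$th interval. Convexity gives $\Lambda(z_i)e^{s_i(x-z_i)}\le\Lambda(x)$. So every $r_\mu$ is pointwise within $\eta\Lambda$ of a member of one fixed linear space, with coefficients continuous in $\mu$. The dimension of this space is
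$$\lesssim\sum_i(y^2+yv_i)\lesssim\ell y.$$
Hence $Q'$ is uniformly within $2\eta R$ of a kernel of rank $O(\ell y)$. By (12), the resulting error in (13) is $O(\eta Rd^2M^2\rho^4)$, which is at most $\rho^2/4b^2$ for small $c$. The three errors sum to at most $\rho^2/b^2$. ∎

### A.2 A small family of tests

Consider the shell $\{\nu:\rho\le h(\nu,S)\le2\rho\}$. Call a subset $\mathcal C$ of it a *cell* if each of the quantities
$$p_\nu(x)+\tau\quad(|x|\le L),\qquad P_\nu(X>2b)+\tau,\qquad P_\nu(X<-2b)+\tau$$
varies by a factor of at most 8 as $\nu$ ranges over $\mathcal C$.

The shell can be partitioned into at most $n$ cells. Indeed, $x^2/2+\log(p_\nu(x)+\tau)$ is the logarithm of a sum of log-convex functions, so it is convex. It is $O(L^2)$ on $[-2L,2L]$, hence $O(L)$-Lipschitz on $[-L,L]$. The convex, 1-Lipschitz functions on $[-1,1]$ that are bounded by 1 can be covered by $\exp(O(t^{-1/2}))$ sup-norm balls of radius $t$ (Bronshtein, 1976). After rescaling, $e^{O(L)}$ balls of radius 1 cover our functions. The two tail probabilities contribute a further factor $O(b^4)$, and $L=o(\log n)$.

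For a cell $\mathcal C$, let $\mathcal G$ be the class of functions $g$ that are constant on each of $(-\infty,-L)$ and $(L,\infty)$ and satisfy
$$|g|\le1,\qquad\sup_{\nu\in\mathcal C}P_\nu g^2\le\rho^2.$$
This class is convex and symmetric. By (8), $(\mathcal G,\mathcal C)$ has $\tau$-rank $O(L^2)$.

**Lemma A.4.** *There are an absolute constant $C_0\ge1$ and functions $G_\nu\in C_0\mathcal G$, for $\nu\in\mathcal C$, such that:*

*(a) $P_\nu G_\nu\ge\rho^2/3$, and $P_{\nu'}G_\nu\le0$ for all $\nu'\in S$.*

*(b) Suppose $N\subset\mathcal C$ satisfies*
$$|P_\nu g-P_{\nu'}g|\le10b^2\rho^2\qquad(g\in\mathcal G,\ \nu,\nu'\in N).\tag{14}$$
*Then $(\{G_\nu:\nu\in N\},N)$ has $(\rho^2/b)$-rank $O(b^2)$.*

*Proof.* Given $\nu$, take $\nu_1,g,A,\Delta$ from Lemma A.1. Set
$$G_{\nu,j}=g_A+T_j(g-g_A),\qquad G_\nu=G_{\nu,J}.$$
The definition of a cell transfers the second moment bounds on $g_A$ and $(g-g_A)1_{[-L,L]}$ from $\nu$ to all of $\mathcal C$. Lemma A.2 then gives $G_{\nu,j}\in CM_j\mathcal G$.

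We have $|u_{g_A}-A|\le\tau$ for $|\mu|\ge4b$, and $1-w_j\le\tau$ for $|\mu|\le4b$. Therefore
$$u_{G_{\nu,j}}=A-w_j\Delta+O(M_j\tau)\tag{15}$$
uniformly on $\mathbb R$. In particular $u_g-C\tau\le u_{G_\nu}\le A+C\tau$. With Lemma A.1, this proves (a).

For (b), write
$$G_\nu=G_{\nu,1}-\sum_{j=2}^JD_{\nu,j},\qquad D_{\nu,j}=G_{\nu,j-1}-G_{\nu,j}.$$
The functions $G_{\nu,1}$ are constant on each side of $[-L_1,L_1]$. By (8), they have $\tau$-rank $O(L_1^2)=O(b^2)$.

Fix $j\ge2$ and $\nu\in N$. The function $D=D_{\nu,j}$ is supported in $[-L_j,L_j]$ and lies in $CM_{j-1}\mathcal G$. Both properties survive multiplication by any sign function, so (14) gives
$$\int|D|\,|p_{\nu'}-p_{\nu''}|\lesssim b^2M_{j-1}\rho^2\qquad(\nu',\nu''\in N).$$

Since $a_j=4a_{j-1}$, we have $-\tau\le w_j-w_{j-1}\le1$. By (15),
$$-CM_{j-1}\tau\le u_D\le\Delta+CM_{j-1}\tau.$$
The upper bound gives $\nu_1(u_D)\lesssim M_{j-1}\rho^2$. By (4), the same holds for $\nu(u_D)$. By (14), $\nu'(u_D)\lesssim b^2M_{j-1}\rho^2$ for every $\nu'\in N$. The lower bound on $u_D$ then gives
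$$\nu'(|u_D|)\lesssim b^2M_{j-1}\rho^2\qquad(\nu'\in N).$$

So Lemma A.3 applies to $\{D_{\nu,j}:\nu\in N\}$, with $\ell=L_j$ and $M=Cb^2M_{j-1}$. The total rank is
$$\lesssim b^2+\sum_{j=2}^JL_j\sqrt{K_{j-1}+\log b}\ \lesssim\ b^2+b^2\sum_j2^{-j}+b^{5/3}\sqrt{\log b}\ \lesssim\ b^2.$$
The total error is at most $\tau+J\rho^2/b^2\le\rho^2/b$. ∎

A standard net argument turns a rank bound into an estimator.

**Lemma A.5.** *Let $\mathcal A\subset C_0\mathcal G$ and $\emptyset\ne N\subset\mathcal C$, and suppose $(\mathcal A,N)$ has $\eta$-rank at most $D$, with $\eta>0$. There is an estimator $\widehat\nu\in N$, based on $m$ observations and taking finitely many values, such that for all $\nu_*\in N$ and $t>0$,*
$$\mathbb P\Big(\sup_{g\in\mathcal A}|P_{\widehat\nu}g-P_{\nu_*}g|>4t\rho^2+5\eta\Big)\le2\cdot5^De^{-cn\rho^2\min(t,t^2)}.$$

*Proof.* Project $\Phi$ onto the span of the vectors $\Psi(\sigma)$, which makes $\Phi(\mathcal A)$ bounded. Its symmetric convex hull has a $\frac12$-net of at most $5^D$ points, in the norm that this hull defines. Lift each net point to the corresponding combination of members of $\mathcal A$. This gives a finite set $\mathcal A_0\subset C_0\mathcal G$ with
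$$\sup_{g\in\mathcal A}|P_\sigma g|\le2\max_{g\in\mathcal A_0}|P_\sigma g|+3\eta\qquad(\sigma\in N-N).$$
Choose a finite subset of $N$ that matches every member of $N$ within $\eta$ on $\mathcal A_0$. Let $\widehat\nu$ minimize $\max_{\mathcal A_0}|P_\nu g-\widehat P_mg|$ over this subset.

With $Z=\max_{\mathcal A_0}|\widehat P_mg-P_{\nu_*}g|$, the supremum in the statement is at most $2(2Z+\eta)+3\eta$. Bernstein's inequality and a union bound control $Z$. ∎

### A.3 Proof of Proposition 2.4

For each dyadic $\rho\in[n^{-1/2},1]$, partition the shell into at most $n$ cells. For each nonempty cell, use the three blocks as follows.

1. Apply Lemma A.5 to $(\mathcal G,\mathcal C)$ to obtain $\widehat\nu$. Put
$$N=\Big\{\nu\in\mathcal C:\sup_{g\in\mathcal G}|P_\nu g-P_{\widehat\nu}g|\le5b^2\rho^2\Big\}.$$
This set satisfies (14).
2. Apply Lemma A.5 to $(\{G_\nu:\nu\in N\},N)$, with the rank bound of Lemma A.4(b), to obtain $\widetilde\nu$. Put $G=G_{\widetilde\nu}$.
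3. On the last block, compute $\prod_i(1+\theta G(X_i))$, where $\theta=1/(16C_0^2)$.

Define $E_{0,\zeta}$ as the average of these products over all scales and cells, or 1 if there are none. Evaluating a fitted statistic on held-out data in this way follows Wasserman et al. (2020).

**Under the null.** If $\nu_*\in S$, each product is positive and has conditional mean at most 1, by Lemma A.4(a). Hence $\mathbb E[E_{0,\zeta}]\le1$.

**Under the alternative.** Let $nh^2\ge C_1\log n$ with $C_1$ large. Take a scale with $\rho\le h\le2\rho$, and the cell containing $\nu_*$.

In step 1 the rank is $O(b^{10/3})$. Lemma A.5 with $t=b^2$ shows that $\nu_*\in N$, except with probability $e^{-n\rho^2}$.

In step 2 the rank is $O(\log n)$. Lemma A.5 with $t=1/60$ shows that, except with probability $e^{-cn\rho^2}$,
$$P_{\nu_*}G\ge P_{\widetilde\nu}G_{\widetilde\nu}-\rho^2/12\ge\rho^2/4.$$

Since $|\theta G|\le1/2$, we then have
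$$P_{\nu_*}(1+\theta G)^{-1}\le1-\theta\rho^2/4+2\theta^2C_0^2\rho^2=1-\theta\rho^2/8.$$
By Markov's inequality, the product in step 3 is at least $e^{m\theta\rho^2/16}$, except with probability $e^{-m\theta\rho^2/16}$. The average has at most $n^2$ terms, and this factor is absorbed when $C_1$ is large. ∎

## Appendix B. Proof of Theorem 2.3 (lower bounds)

**(a)** The event $\{\widehat\zeta(\gamma)>\zeta_*(\gamma)-\varepsilon\}$ has probability at least $1-\delta$ under $\nu_*$. It has probability at most $\alpha$ under each $\nu\in S(\zeta_*(\gamma)-\varepsilon,\gamma)$. Le Cam's affinity inequality gives
$$\alpha+\delta\ge\tfrac12\big(1-h(\nu,\nu_*)^2/2\big)^{2n}.$$
Let $h(\nu,\nu_*)$ tend to $H$, and use $1-H^2/2\ge e^{-H^2}$.

**(b)** We hide a small change in one of many distant clusters. Put
$$K=\big\lceil\sqrt{n/(c_0\log n)}\,\big\rceil,\qquad\eta=K^{-1/4},\qquad\theta_k=3kn,$$
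$$\nu_0=\frac1{2K}\sum_{k=1}^K(\delta_{\theta_k-\eta}+\delta_{\theta_k+\eta}).$$
Obtain $\nu_k$ by merging the $k$th pair into one atom at $\theta_k$. Set $\gamma_k=\theta_k-\eta$ and $\varepsilon=1/(4K)$. The mass above $\gamma_k$ is larger under $\nu_k$ than under $\nu_0$, by $2\varepsilon$.

**Each alternative is well separated.** Take $\nu_*=\nu_k$ and translate $\theta_k$ to zero. Let
$$g_1=1_{(-n,\infty)},\qquad g_2(x)=1_{[-2n,2n]}(x)-\sqrt2e^{-x^2/2},\qquad g=g_1-5\eta^{-2}g_2.$$
Up to errors $O(e^{-n^2/8})$, the function $u_{g_2}$ is nonnegative, equals $1-e^{-\mu^2/4}$ for $|\mu|\le3n/2$, and vanishes at the atoms of $\nu_k$. Also $1-e^{-\eta^2/4}\ge\eta^2/5$. Hence
$$u_g(\mu)\le1\{\mu>-\eta\}+O(e^{-n}),$$
with equality up to $O(e^{-n})$ at the atoms of $\nu_k$. Moreover $P_{\nu_k}g_2^2\lesssim1/K$.

Take any $\nu\in S(\zeta_*(\gamma_k)-\varepsilon,\gamma_k)$ and put $h=h(\nu,\nu_k)$. By (4),
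$$\frac1{4K}\le P_{\nu_k}g-P_\nu g+O(e^{-n})\lesssim h+\sqrt K\Big(\frac h{\sqrt K}+h^2\Big)+e^{-n}.$$
So $H(\gamma_k,\varepsilon)\gtrsim1/K$, and $nH^2\gtrsim c_0\log n$.

**Their average cannot be detected.** Let $d_k=p_{\nu_k}-p_{\nu_0}$. In the same coordinates, let $q$ be the density of $\frac12\mathcal N(-\eta,1)+\frac12\mathcal N(\eta,1)$. Then $p_{\nu_0}\ge q/K$, and
$$d_k(x)=\frac{q(x)}K\Big(\frac{e^{\eta^2/2}}{\cosh\eta x}-1\Big).$$
The factor in parentheses is at most $\min\{1,\eta^2(1+x^2)\}$ in absolute value. Therefore
$$\int\frac{d_k^2}{p_{\nu_0}}\lesssim K^{-2},\qquad\int\frac{|d_kd_l|}{p_{\nu_0}}\le\int\min(|d_k|,|d_l|)=O(e^{-n})\quad(k\ne l).$$
For $\bar P=K^{-1}\sum_kP_{\nu_k}^{\otimes n}$, the usual second moment calculation gives
$$\chi^2(\bar P,P_{\nu_0}^{\otimes n})=\frac1{K^2}\sum_{k,l}\Big(1+\int\frac{d_kd_l}{p_{\nu_0}}\Big)^n-1\le\frac{n^{Cc_0}}K+o(1).$$
This is $o(1)$ when $c_0$ is small.

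Let $U$ be the event that $\widehat\zeta(\gamma_k)>\nu_0((\gamma_k,\infty))$ for some $k$. Conservativeness gives $P_{\nu_0}^{\otimes n}(U)\le\alpha$. So $P_{\nu_k}^{\otimes n}(U)\le\alpha+o(1)$ for some $k$. Under this $\nu_k$, an error of at most $\varepsilon$ at $\gamma_k$ implies $U$. ∎

## Appendix C. Proof of Proposition 3.1

With probability at least $1-\alpha$, the true $\nu_*$ is feasible. This proves conservativeness.

For power, we show that every $\nu\in S(\zeta_*(\gamma)-\varepsilon,\gamma)$ satisfies
$$t:=d_{\mathcal I}(P_\nu,P_{\nu_*})\gtrsim H/b^6.\tag{16}$$
The sample size condition then gives $t>t_\alpha+t_\delta$. So no such $\nu$ is feasible on the event $d_{\mathcal I}(\widehat P_n,P_{\nu_*})\le t_\delta$.

Translate $\gamma$ to zero. The sample size condition ensures that $n\ge n_0$ and $\rho:=H/2\ge n^{-1/2}$. Apply Lemma A.4 to the cell $\{\nu_*\}$. With $G=G_{\nu_*}$ and $f=p_{\nu_*}-p_\nu$, we have $\int Gf\ge\rho^2/3$. For every interval $I$,
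$$\Big|\int_If\Big|\le2t\sqrt{P_{\nu_*}(I)}+t^2.$$
Since $G$ is constant on the two rays outside $[-L,L]$, they contribute $O(t\rho+t^2)$ to $\int Gf$.

Split $[-L,L]$ into $k=\lceil2Lb\rceil\le b^3$ equal intervals $I$. The function $f$ is entire and bounded by 2 on $|\operatorname{Im}z|\le1$. So on each $I$ it is within $\tau$ of a polynomial of degree $O(b^2)$. Markov's polynomial inequality states that $\|\pi'\|_{L^\infty(I)}\le2(\deg\pi)^2|I|^{-1}\|\pi\|_{L^\infty(I)}$. Applied to the antiderivative of our polynomial, it gives
$$\sup_I|f|\lesssim b^4|I|^{-1}\big(t\sqrt{P_{\nu_*}(I)}+t^2+\tau\big).$$
By (6), $p_{\nu_*}+\tau$ varies by a bounded factor on $I$. Hence
$$\int_I|Gf|\lesssim b^4\Big[t\Big(\int_IG^2(p_{\nu_*}+\tau)\Big)^{1/2}+t^2+\tau\Big].$$
Summing over $I$ with Cauchy–Schwarz gives
$$\rho^2\lesssim b^4\big(\sqrt k\,t\rho+kt^2+k\tau\big).$$
The last term is negligible, and (16) follows. ∎
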